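# The number of sites needed to reconstruct evolutionary trees of given depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

An evolutionary tree on $n$ species has depth at most $d$ if every vertex lies within $d$ edges of a leaf. Methods based on short quartets recover such a tree from a number of sites that is logarithmic in $n$ and exponential in $d$. How far can this be improved? We answer the question for the two-state Cavender–Farris model with mutation probabilities in $[f,g]$, for fixed $g$ and for $n$ sufficiently large in terms of $d$. Up to a constant factor, the best method needs $\Lambda^d f^{-2}\log n$ sites in the worst case. Here $\Lambda=1$ if $g$ is below the Kesten–Stigum threshold, $\Lambda=2$ at the threshold, and $\Lambda=\frac14(1-2g)^{-8}>4$ beyond it. The rate therefore jumps twice. For the related notion of depth used by Erdős, Steel, Székely and Warnow, we show in the same setting that their short quartet bound is optimal up to a constant factor beyond the threshold. The lower bounds hold for all methods. The method that attains them in all cases is an exhaustive search.

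**Keywords.** Phylogenetic trees, sequence length, depth, short quartets, Kesten–Stigum threshold, percolation.

## 1 INTRODUCTION

Sequences from distant species say little about the path that joins them, so it is natural to build a large tree from comparisons between nearby species. Steel, Székely and Erdős [15] showed that this can be done with short sequences. In the last comment of their paper they introduced the *depth* of a tree, and announced that quartets whose pendant paths are at most twice the depth determine the tree. Erdős, Steel, Székely and Warnow [4] then proved, for a slightly different depth $D$, that

$$N=O\left(\frac{\log n}{f^2(1-2g)^{4D+6}}\right) \tag{1}$$

sites suffice for a polynomial time quartet method, when all mutation probabilities lie in $[f,g]$.

For small $g$ the dependence on depth can be removed. Let $g^*=\frac12(1-2^{-1/2})\approx0.146$ be the *Kesten–Stigum threshold*. For $g<g^*$, logarithmically many sites suffice (see Mossel [9] for balanced trees, Daskalakis, Mossel and Roch [2] for discretized edge lengths, and Mihaescu, Hill and Rao [7]). For $g>g^*$ some exponential dependence is unavoidable. Mossel [9] showed that balanced trees of depth $d$ need at least $(2(1-2g)^2)^{-d+o(d)}$ sites; see also [8], and [3, 10] for partial reconstruction. The factor $f^{-2}$ is already needed for four species (Steel and Székely [14]).

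These bounds are far apart. As $g$ decreases to $g^*$, the base of the exponential in the lower bound tends to 1, while the base in (1) tends to 4. One might expect (1) to be the wasteful bound, since a quartet represents a whole subtree by a single leaf. We show that it is sharp. We first fix our terminology.

**Notation:** Logarithms are natural, and $[n]=\{1,\dots,n\}$. We fix $0<g_0\le g_1<1/2$ and assume throughout that $g\in[g_0,g_1]$, $0<f\le g$, $n\ge4$ and $d\ge4$. We write $x\lesssim y$ if $x\le Ky$ for a constant $K$ that depends only on $g_0$ and $g_1$, and $x\asymp y$ if $x\lesssim y\lesssim x$. We put

$$\theta=1-2g,\qquad \lambda=\theta^2,$$

so that $g=g^*$ corresponds to $\lambda=1/2$.

**Definitions: (I) Trees and clades.** Our trees $T$ have leaves labelled by $[n]$ and internal vertices of degree three. Distances count edges. A *cherry* is a pair of leaves with a common neighbour. Deleting an edge leaves two components. Each of them, rooted at its end of the deleted edge, is a *clade* of $T$. A clade $A$ has root $r_A$, and is either a single leaf or has two *child clades* $A_1,A_2$. The *level* $|v|$ of a vertex of $A$ is its distance from $r_A$. For four disjoint clades, we say that $T$ *displays* $AB|CE$ if some edge separates $A$ and $B$ from $C$ and $E$.

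**(II) Depth.** The *depth* $d(T)$ is the largest distance from a vertex to its nearest leaf. (In [15] edges are used in place of vertices, which changes the value by at most one.) The *clade depth* $D(T)$ is the largest distance from the root of a clade to the nearest leaf of that clade. This is the quantity in (1). We have

$$d(T)\le D(T)\le 2d(T).$$

The first inequality holds because every vertex is the root of a clade. For the second, note that a vertex at level at least $d(T)$ in a clade has all its nearest leaves inside that clade.

**(III) The Cavender–Farris model.** A *model* is a pair $M=(T,p)$ with $p_e\in[f,g]$ for every edge $e$. To generate a site, give one vertex a uniform state in $\{-1,1\}$, and let the state change across each edge $e$ independently with probability $p_e$. The states $\sigma_v$ satisfy

$$\mathbb E[\sigma_u\sigma_v]=\theta(u,v):=\prod_{e\in\mathrm{path}(u,v)}(1-2p_e).$$

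We observe the *pattern* of leaf states at each of $N$ independent sites.

**(IV) Tree reconstruction.** A *method* maps the observed patterns to a tree or to the message `fail`. It may depend on $f$, $g$ and $d$. Let $\mathcal M_1(n,d)$ be the class of models with $D(T)\le d$, and let $\mathcal M_2(n,d)$ be the larger class with $d(T)\le d$. For fixed $\epsilon\in(0,1)$, let $N_j(n,d)$ be the least $N$ for which some method returns the true tree with probability at least $1-\epsilon$ on every model in $\mathcal M_j(n,d)$.

**(V) Percolation.** Keep each edge of a rooted binary tree $A$ independently with probability $\lambda$. Let $\pi(A)=\pi_\lambda(A)$ be the probability that the root remains joined to some leaf. It equals 1 for a single leaf, and otherwise

$$\pi(A)=\lambda\pi(A_1)+\lambda\pi(A_2)-\lambda^2\pi(A_1)\pi(A_2). \tag{2}$$

We can now state the result. Put $\delta=|2\lambda-1|$ and $\Delta=\delta+2^{-d/2}$, and for $j=1,2$ let

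$$\kappa_j=\begin{cases}\Delta&\text{if }\lambda\ge1/2,\\[2pt] 2^{-d}(2\lambda)^{jd}/\Delta&\text{if }\lambda\le1/2.\end{cases}$$

Theorems 1 and 4 show that there is a constant $K=K(g_0,g_1)$ such that, for $n\ge n_0(\epsilon)$,

$$N_j(n,d)\asymp\frac{\log n}{f^2\kappa_j^2}\qquad\text{whenever }\log n\ge Kd/\Delta. \tag{3}$$

For fixed $g$, the factor that multiplies $f^{-2}\log n$ has the following order.

| | $g<g^*$ | $g=g^*$ | $g>g^*$ |
|---|---|---|---|
| $D(T)\le d$ | $1$ | $2^d$ | $(1-2g)^{-4d}$ |
| $d(T)\le d$ | $1$ | $2^d$ | $4^{-d}(1-2g)^{-8d}$ |

The condition on $n$ allows $d$ to be a small multiple of $\log n$ when $g\ne g^*$, and nearly $2\log_2\log n$ when $g=g^*$. The first column is the known logarithmic regime. To our knowledge the other two columns are new, as is formula (3), which holds uniformly as $g$ passes through $g^*$.

Section 2 gives the lower bound. The hard trees are unbalanced: only about one vertex in $2^d$ on each level needs to be a leaf in order to keep the depth at most $d$. When $\lambda<1/2$, the contributions of successive levels decay geometrically. A clade of this kind then carries only a constant times the information in its nearest leaf.

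Section 3 gives the upper bound. It combines a result on where two trees must differ (Theorem 2) with an estimate of ancestral states that needs no individual edge lengths and remains efficient at the threshold (Theorem 3).

Several ideas are borrowed. The link between ancestral information and the capacity of a tree is due to Evans, Kenyon, Peres and Schulman [5], and to Pemantle and Peres [11] in the critical case. The link between capacity and percolation is due to Lyons [6]. Mossel [9] used recursive majority to estimate ancestral states without knowing the edge lengths. Roch and Sly [13] distinguished two trees by applying ancestral estimates to the subtrees that they share.

## 2 A LOWER BOUND ON N FOR ALL METHODS

We construct shallow clades whose root is hard to estimate, and then hide many independent choices above them. The first lemma is a special case of the information percolation bound [1, 12]. We include its short proof.

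**Lemma 1** *Let $A$ be a rooted binary tree with mutation probability $g$ on every edge. Let $\nu$ be the distribution of its leaf pattern $\chi$, and let $X(\chi)=\mathbb E[\sigma_{r_A}\mid\chi]$. Then $\mathbb E_\nu[X^2]\le\pi(A)$.*

**Proof.** Given root state $s$, the pattern has distribution $(1+sX)\nu$. Also, $X$ is symmetrically distributed under $\nu$. The claim is trivial for a leaf, and we use induction.

Let $\nu_i,X_i$ belong to the child clades, and put $Y=\theta X_1$ and $Z=\theta X_2$. Given root state $s$, the pattern has density $(1+sY)(1+sZ)$ with respect to $\nu_1\times\nu_2$. Hence $\nu$ has density $1+YZ$, and $X=(Y+Z)/(1+YZ)$. Taking expectations under $\nu_1\times\nu_2$ and averaging over the sign of $Z$, we get

$$\mathbb E_\nu[X^2]=\mathbb E\left[\frac{(Y+Z)^2}{1+YZ}\right]=1-\mathbb E\left[\frac{(1-Y^2)(1-Z^2)}{1-Y^2Z^2}\right]\le1-(1-\mathbb E[Y^2])(1-\mathbb E[Z^2]).$$

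By the induction hypothesis and (2), this is at most $\pi(A)$. □

Put $k=d-2$ and $H=\lceil 2d\log(1/\lambda)/\Delta\rceil$. Define a rooted tree $R$ whose vertices are binary words, with the empty word as root. A word $w$ is a leaf if it ends in $k$ zeros or has length $H$. Otherwise it has children $w0$ and $w1$. By appending zeros, we see that every vertex of $R$ has a descendant leaf within distance $k$.

**Lemma 2** $\pi(R)\lesssim\kappa_1$.

**Proof.** For a vertex $w$, let $\pi_w$ be the value of $\pi$ on the subtree rooted at $w$, and let $i(w)$ be the number of zeros at the end of $w$. Let $z_h\in[0,1]$ be the least nonnegative number such that

$$\pi_w\le z_h+\lambda^{k-i(w)}\quad\text{for all vertices $w$ of length }H-h.$$

Thus $\pi(R)\le z_H+\lambda^k$.

A leaf of length less than $H$ has $i(w)=k$ and imposes no constraint. The children of a non-leaf $w$ end in $i(w)+1$ zeros and in no zeros, respectively. On $[0,1]^2$, both partial derivatives of the right side of (2) lie in $[0,\lambda]$. So if $w$ is a non-leaf of length $H-h-1$, then

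$$\pi_w\le2\lambda z_h-\lambda^2z_h^2+\lambda\left(\lambda^{k-i(w)-1}+\lambda^k\right).$$

It follows that, for every real $t$,

$$z_{h+1}\le2\lambda z_h-\lambda^2z_h^2+\lambda^{k+1}\le(2\lambda-t)z_h+\frac{t^2}{4\lambda^2}+\lambda^{k+1}. \tag{4}$$

Note also that $\Delta\le5/4$, and that $(1-\Delta/2)^H\le\lambda^d$ by the choice of $H$.

*Case 1: $2\lambda\le1-2^{-d/2}$.* Here $2\lambda=1-\delta\le1-\Delta/2$. Iterating (4) with $t=0$ gives $z_H\le\lambda^d+2\lambda^{k+1}/\Delta$. Hence $\pi(R)\lesssim\lambda^d/\Delta=\kappa_1$.

*Case 2: $2\lambda>1-2^{-d/2}$.* Here $\kappa_1\asymp\Delta$. This is the definition if $\lambda\ge1/2$, and otherwise it follows from $(2\lambda)^d\asymp1$ and $\Delta\asymp2^{-d/2}$. We may assume that $\Delta<1/2$, since $\pi(R)\le1$.

We claim that $\lambda^d\lesssim\Delta^2$. If $\delta\le1/d$, then $\lambda^d\le2^{-d}(1+\delta)^d\le e\Delta^2$. If $\delta>1/d$, then $\lambda^d\le(3/4)^d\lesssim d^{-2}\le\Delta^2$.

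Now iterate (4) with $t=2\lambda-1+\Delta$, which lies in $[0,2\Delta]$. This gives

$$z_H\le(1-\Delta)^H+\Delta/\lambda^2+\lambda^{k+1}/\Delta\lesssim\Delta,$$

and so $\pi(R)\lesssim\Delta$. □

**Theorem 1** *There are constants $c,K>0$, depending only on $g_0$ and $g_1$, with the following property. Let $j\in\{1,2\}$, and suppose that*

$$\log n\ge Kd/\Delta\qquad\text{and}\qquad N\le\frac{c\log n}{f^2\kappa_j^2}.$$

*Then for every method there is a model in $\mathcal M_j(n,d)$ on which it returns the true tree with probability at most $\exp(-n^{1/4}/8)$.*

**Proof.** *The trees.* Let $m=d-4$ if $j=2$ and $\lambda<1/2$, and let $m=0$ otherwise. Form $A$ from the complete binary tree of height $m$ by replacing each leaf with a copy of $R$. By a union bound and Lemma 2,

$$\pi(A)\le(2\lambda)^m\pi(R)\lesssim\kappa_j.$$

A *block* has a root $u$ with two children. Each child has two children of its own, and these four vertices are the roots of labelled copies $A^1,\dots,A^4$ of $A$. In a block of *type* 0 the copies are paired as $\{A^1,A^2\},\{A^3,A^4\}$. In a block of type 1 they are paired as $\{A^1,A^3\},\{A^2,A^4\}$. A block has at most $2^{m+H+2}$ leaves, which is at most $\sqrt n/2$ if $K$ is large enough.

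Take $q=\lfloor\sqrt n\rfloor$ blocks on fixed disjoint label sets. Arrange the remaining labels, at least $n/2$ of them, as a *caterpillar*, that is, a tree in which every internal vertex is adjacent to a leaf. Subdivide $q$ of its pendant edges, and join each new vertex to the root of one block. The two edges from each block root to its children get mutation probability $f$, and all other edges get $g$. The $2^q$ choices of types give distinct trees.

*Their depth.* Suppose $m=0$. From a non-leaf vertex of a block, a leaf can be reached in at most $k+2=d$ steps through either child. A clade rooted at such a vertex contains one of these children with all its descendants. A clade rooted on the subdivided caterpillar contains a caterpillar leaf within distance 4 of its root. Thus $d(T)\le D(T)\le d$.

Suppose $m=d-4$. The root of each copy of $A$ is at distance 4 from a caterpillar leaf. So the vertices of the copy up to level $m$ are within distance $d$ of that leaf. Its other vertices have a descendant leaf within distance $k$, and every vertex outside the copies is within distance 3 of a leaf. Thus $d(T)\le d$. In both cases all the models belong to $\mathcal M_j(n,d)$.

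*One block at one site.* Condition on $\sigma_u=s$. Let $X_i$ be the function in Lemma 1 for the copy $A^i$, and put

$$Y_i=\theta X_i,\qquad\varphi=1-2f,\qquad G_i=1+s\varphi Y_i.$$

If $A^i$ and $A^l$ are paired, their joint pattern has the following density with respect to $\nu\times\nu$:

$$Q_{il}=\sum_{s'=\pm1}\frac{1+ss'\varphi}{2}(1+s'Y_i)(1+s'Y_l)=G_iG_l+(1-\varphi^2)Y_iY_l.$$

The first expression shows that $Q_{il}\ge(1-\theta)^2=4g^2$. The two types have densities $P_0=Q_{12}Q_{34}$ and $P_1=Q_{13}Q_{24}$ with respect to $\nu^4$, and

$$P_0-P_1=(1-\varphi^2)\left(Y_1Y_2G_3G_4+G_1G_2Y_3Y_4-Y_1Y_3G_2G_4-G_1G_3Y_2Y_4\right).$$

Under $\nu^4$ the $Y_i$ are independent with mean zero, and $\mathbb E[Y_i^2]\le\pi(A)$ by Lemma 1. Also $\mathbb E[G_i^2]\le2$. Each of the four products therefore has $L^2$ norm at most $2\pi(A)$. Since $1-\varphi^2\le4f$, the Kullback–Leibler divergence satisfies

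$$\mathrm{KL}(P_0\|P_1)\le\mathbb E_{\nu^4}\left[\frac{(P_0-P_1)^2}{P_1}\right]\le\frac{64f^2\pi(A)^2}{g^4}=:I.$$

As $I\lesssim f^2\kappa_j^2$, we can choose $c$ so that $NI\le\frac14\log n$.

*All blocks.* Choose the types independently and uniformly. Reveal to the method the states of all block roots at all sites. The joint distribution of these states and the caterpillar leaves does not depend on the types. Conditional on them, the $q$ pairs consisting of a type and the data of its block are independent. Hence the best probability of guessing all the types is the product of the best probabilities for the single blocks.

The Bretagnolle–Huber inequality [16, Lemma 2.6] states that $\sum_x\min\{P(x),P'(x)\}\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any two distributions $P,P'$. Divergence adds over independent sites. So any guess of one type is wrong with conditional probability at least $\frac14e^{-NI}\ge\frac14n^{-1/4}$. The average probability of returning the true tree is therefore at most

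$$\left(1-\tfrac14n^{-1/4}\right)^q\le\exp(-n^{1/4}/8),$$

and the same bound holds for some choice of types. □

## 3 A MATCHING UPPER BOUND ON N

In this section we show that Theorem 1 is best possible up to a constant factor. We first prove that two different trees always disagree about four nearby clades that they have in common. We then attach to each clade a score that estimates its root state. The method looks for a model that predicts the correlations between the scores of its own clades.

### 3.1 SEPARATING TWO TREES BY FOUR COMMON CLADES

A *common clade* of $T$ and $T'$ is a rooted, leaf-labelled tree that is a clade of both.

**Theorem 2** *Let $T\ne T'$ be trees on $[n]$. After possibly exchanging $T$ and $T'$, there are disjoint common clades $A,B,C,E$ such that:*

*(1) $T$ displays $AB|CE$ and $T'$ displays $AE|BC$;*

*(2) in $T$, the roots of $A,B,C$ are at pairwise distance at most 4;*

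*(3) in $T'$, the roots of $A$ and $E$ are at distance at most 4.*

**Proof.** As long as the two trees have a common cherry, delete its two leaves from both trees and regard their neighbour as a new common leaf. The trees remain different, so they keep at least four leaves. We end with subtrees $S$ of $T$ and $S'$ of $T'$ that have no common cherry. Their leaves are the roots of disjoint common clades, and we name each leaf by its clade.

Call a clade of $S$ or $S'$ a *tuft* if it has at least three leaves and each of its child clades has at most two. Tufts exist, since any minimal clade with at least three leaves is one. By symmetry, assume that $S$ has at least as many tufts as $S'$.

Take a tuft of $S$. It contains a cherry $\{A,B\}$ and a further leaf $C$, and these satisfy (2). In $S'$, the leaves $A$ and $B$ do not form a cherry. So they are not both adjacent to the vertex where the paths between $A,B,C$ meet. Name them so that $A$ is not adjacent to it, and let $u$ be the neighbour of $A$ in $S'$. One branch at $u$ is the leaf $A$, and another contains both $B$ and $C$. Let $Z$ be the third branch, with root $z$ adjacent to $u$. Every leaf $E$ of $Z$ satisfies (1). If $E$ is within distance 2 of $z$, it also satisfies (3), and we are done.

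Suppose, then, that for every tuft of $S$ the branch $Z$ has no leaf within distance 2 of $z$. Both child clades of $Z$ then have at least four leaves, so there are at least eleven leaves in all. Call a vertex a *hub* if each of its three branches has at least three leaves. Then $z$ is a hub of $S'$, and $A$ is the only leaf within distance 2 of it.

Any two clades are nested, are disjoint, or together contain all the leaves. Distinct tufts are not nested and have at most four leaves each, so they are disjoint. Distinct tufts of $S$ therefore give distinct leaves $A$, and hence distinct hubs $z$. So $S'$ has at least as many hubs as $S$ has tufts.

The edges of $S'$ with at least three leaves on each side form a subtree. Its vertices of degree one correspond to the tufts of $S'$, and its vertices of degree three are the hubs. Hence $S'$ has two more tufts than hubs. It thus has more tufts than $S$, a contradiction. □

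### 3.2 ESTIMATING THE STATE AT THE ROOT OF A CLADE

We first show that the clades used in Section 2 minimize $\pi$, up to a constant factor.

**Lemma 3** *If $(T,p)\in\mathcal M_j(n,d)$, then $\pi(A)\gtrsim\kappa_j$ for every clade $A$ of $T$.*

**Proof.** Suppose first that $\lambda\le1/2$, and put $m=(j-1)d$. By definition (II), every vertex of $A$ at level at least $m$ is within distance $d$ of a leaf of $A$. We say that $w$ is *below* $v$ if it is $v$ or a descendant of $v$.

Let $\mu$ be a probability distribution on the leaves of $A$, and let $\mu(v)$ be the mass below $v$. Let $W$ be the sum of $\mu(x)\lambda^{-|x|}$ over the leaves $x$ that remain joined to the root in the percolation. Then $\mathbb E[W]=1$. A pair of leaves $x,x'$ with last common ancestor $v$ contributes $\mu(x)\mu(x')\lambda^{-|v|}$ to $\mathbb E[W^2]$. As in [6], the Cauchy–Schwarz inequality gives

$$1/\pi(A)\le\mathbb E[W^2]\le\sum_v\mu(v)^2\lambda^{-|v|}. \tag{5}$$

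We choose $\mu$ as follows. Put $L=\lceil1/\Delta\rceil$, and let $J$ be uniform on $\{m,\dots,m+L-1\}$. Walk down from the root for $J$ steps, choosing children uniformly and stopping early if a leaf is reached. Let $w$ be the final vertex, and let $x$ be a leaf of $A$ nearest to $w$. Take $\mu$ to be the distribution of $x$. The distance from $w$ to $x$ is at most $d$, so $|x|\le jd+L$.

We have $\mu(v)\le\alpha(v)+\beta(v)$, where

$$\alpha(v)=\mathbb P[w\text{ is below }v],\qquad\beta(v)=\mathbb P[x\text{ is below }v\text{ and }w\text{ is not}].$$

Since $\alpha(v)\le2^{-|v|}$,

$$\sum_v\alpha(v)^22^{|v|}\le\sum_v\alpha(v)=\mathbb E[|w|+1]\le m+L. \tag{6}$$

Let $h(v)$ be the distance from $v$ to the nearest leaf below it. On the event that defines $\beta(v)$, the vertex $w$ is not a leaf, and its path to $x$ passes through $v$. By the choice of $x$, the distance from $v$ to $x$ is exactly $h(v)$. So $w$ is within distance $r=d-h(v)$ of $v$.

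Such a $w$ is reached from $v$ by $i\ge1$ steps up followed by $i'\le r-i$ steps down. For given $i,i'$ there are at most $2^{i'}$ candidates. Each non-leaf candidate is the final vertex with probability at most $2^{-(|v|-i+i')}/L$. Hence

$$2^{|v|}\beta(v)\le\frac1L\sum_{i=1}^r(r-i+1)2^i\le\frac{2^{d+2-h(v)}}{L}.$$

For a fixed outcome $(w,x)$, the vertices $v$ whose event occurs lie on the path from the root to $x$ and have distinct values of $h(v)$. So $\sum_v\beta(v)2^{-h(v)}\le2$, and

$$\sum_v\beta(v)^22^{|v|}\le2^{d+3}/L. \tag{7}$$

If $\mu(v)>0$, then $\lambda^{-|v|}\le(2\lambda)^{-jd-L}2^{|v|}$. Combining (5), (6) and (7) yields

$$1/\pi(A)\le2(2\lambda)^{-jd-L}\left(m+L+2^{d+3}/L\right).$$

Since $\delta L\le2$, we have $(2\lambda)^{-L}\le\exp(\delta L/(2\lambda))\lesssim1$. Also $m+L\lesssim2^{d/2}\le2^d\Delta$ and $1/L\le\Delta$. Thus $1/\pi(A)\lesssim(2\lambda)^{-jd}2^d\Delta=1/\kappa_j$.

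Now let $\lambda>1/2$. As $\pi_\lambda(A)$ increases with $\lambda$, the case $\lambda=1/2$ gives $\pi(A)\gtrsim2^{-d/2}$. The number $(2\lambda-1)/\lambda^2\in[0,1]$ is a fixed point of $z\mapsto2\lambda z-\lambda^2z^2$. So induction with (2) gives $\pi(A)\ge(2\lambda-1)/\lambda^2\ge\delta$. Together these bounds give $\pi(A)\gtrsim\Delta$. □

Put $\tau=\min\{\theta,3/4\}$. To each rooted binary tree $A$ with leaves in $[n]$ we attach a *score* $F_A$, which is a function of the leaf pattern. If $A$ is the single leaf $i$, let $F_A=\frac34\sigma_i$. Otherwise let

$$F_A=(y+z)(1-yz),\qquad\text{where }y=\tau F_{A_1},\quad z=\tau F_{A_2}.$$

The score changes sign when all leaf states do. It does not depend on the individual mutation probabilities, so a common clade of two trees has the same score in both. For a clade $A$ of a model $M$, put

$$a(A)=a_M(A)=\mathbb E[\sigma_{r_A}F_A],\qquad b(A)=\mathbb E[F_A^2].$$

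**Theorem 3** *For every model and each of its clades $A$,*

$$|F_A|\le1,\qquad b(A)\le5a(A),\qquad a(A)\ge\pi_{\tau^2}(A)/15.$$

*In particular, there is a number $\omega\asymp\kappa_j$, depending only on $j,d,g,g_0,g_1$, such that $a(A)\ge\omega$ for all clades of all models in $\mathcal M_j(n,d)$.*

**Proof.** We prove the three inequalities by induction, with the first strengthened to $|F_A|\le4/(3\sqrt3)$. They hold for a leaf.

In the inductive step, $|y|,|z|\le1/\sqrt3$. On this square $(y+z)(1-yz)$ is nondecreasing in each variable. Its absolute value is therefore at most $(2/\sqrt3)(2/3)=4/(3\sqrt3)$.

By symmetry we may compute $a(A)$ and $b(A)$ conditional on $\sigma_{r_A}=1$. Then $y$ and $z$ are independent. Let $a_1,a_2$ be their means and $b_1,b_2$ their second moments. If $e_i$ is the edge leading to $A_i$, then

$$a_i=\tau(1-2p_{e_i})a(A_i)\ge\tau^2a(A_i),\qquad b_i=\tau^2b(A_i).$$

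Hence $t_i:=5a_i-b_i\ge0$. Also $0\le a_i\le1/\sqrt3$ and $b_i\le1/3$. By independence,

$$a(A)=a_1+a_2-a_1b_2-a_2b_1. \tag{8}$$

For the second moment, expand

$$F_A^2=y^2+z^2+2yz-2y^3z-2yz^3-y^2z^2\left(4-(y+z)^2\right).$$

We have $(y+z)^2\le4/3$ and $2|\mathbb E[y^3]|\le2b_1/\sqrt3\le\frac54b_1$, and similarly for $z$. Therefore

$$b(A)\le b_1+b_2+2a_1a_2+\tfrac54(a_1b_2+a_2b_1)-\tfrac83b_1b_2.$$

With (8), this gives

$$5a(A)-b(A)\ge t_1+t_2-2a_1a_2-\tfrac{25}4(a_1b_2+a_2b_1)+\tfrac83b_1b_2.$$

From $5a_i=b_i+t_i$ we obtain

$$2a_1a_2\le\tfrac2{25}b_1b_2+\tfrac25(t_1a_2+t_2a_1),\qquad\tfrac{25}4(a_1b_2+a_2b_1)=\tfrac52b_1b_2+\tfrac54(t_1b_2+t_2b_1).$$

Consequently $5a(A)-b(A)$ is at least

$$t_1\left(1-\tfrac25a_2-\tfrac54b_2\right)+t_2\left(1-\tfrac25a_1-\tfrac54b_1\right)+\left(\tfrac83-\tfrac52-\tfrac2{25}\right)b_1b_2.$$

All three brackets are positive, which proves the second inequality.

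For the third, put $u_i=\tau^2\pi_{\tau^2}(A_i)$, so that $a_i\ge u_i/15$. If $a_1+a_2\ge1/10$, then (8) gives $a(A)\ge\frac23(a_1+a_2)\ge1/15$, which suffices. Otherwise we use $a(A)\ge a_1+a_2-10a_1a_2$, which follows from (8) and $b_i\le5a_i$. The right side is nondecreasing in each variable on $[0,1/10]^2$. Hence

$$a(A)\ge\frac{u_1+u_2-\frac23u_1u_2}{15}\ge\frac{\pi_{\tau^2}(A)}{15}.$$

The final assertion follows from Lemma 3 if $\tau=\theta$. If $\tau<\theta$, then $\tau^2=9/16$. The fixed point argument in that lemma then gives $\pi_{\tau^2}(A)\ge1/8$, while $\kappa_j\le5/4$. □

### 3.3 RECONSTRUCTING THE WHOLE TREE

The patterns on two disjoint clades $A,B$ are independent given the states of their roots. Since scores are odd functions,

$$\mathbb E[F_AF_B]=a(A)a(B)\,\theta(r_A,r_B),\qquad\mathbb E[F_A^2F_B^2]=b(A)b(B). \tag{9}$$

Write $\langle\cdot\rangle$ for the average over the $N$ observed sites. With $\omega$ as in Theorem 3, put

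$$\gamma=\theta^4,\qquad\eta=\frac{f\gamma^3}{288},\qquad w_A=\left(\omega+\langle F_A^2\rangle\right)^{1/2}.$$

**Procedure $\Phi$:**

> Say that a model $M=(T,p)$, with all $p_e\in[f,g]$, *fits* the data if
>
> (i) $a_M(A)\ge\frac13\sqrt\omega\,w_A$ for every clade $A$ of $T$, and
>
> (ii) $\left|\langle F_AF_B\rangle-\mathbb E_M[F_AF_B]\right|\le\eta\,\omega\,w_Aw_B$ for all disjoint clades $A,B$ of $T$.
>
> If some model fits, output its tree. Otherwise output `fail`.

**Theorem 4** *Let $j\in\{1,2\}$. Suppose $N$ sites evolve under a model in $\mathcal M_j(n,d)$, where*

$$N\ge\frac{72\log n}{\eta^2\omega^2}.$$

*Then $\Phi$ returns the true tree with probability at least $1-1/n$. In particular, $N_j(n,d)\lesssim f^{-2}\kappa_j^{-2}\log n$ whenever $n\ge1/\epsilon$.*

**Proof.** We show that the true model fits with probability at least $1-1/n$, and that two models with different trees never fit the same data.

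*The true model fits.* We use Bernstein's inequality in the following form. If $|U|\le1$ and $\mathbb E[U^2]\le v$, then

$$\mathbb P\big[|\langle U\rangle-\mathbb E[U]|>t\big]\le2\exp\left(-\frac{Nt^2}{2v+2t}\right).$$

For a clade $A$ of the true tree put $v_A=b(A)+\omega$. By Theorem 3, $v_A\le6a(A)$. Apply the inequality with $U=F_A^2$, $v=v_A$ and $t=v_A/2$. Except with probability $2\exp(-N\omega/12)$,

$$v_A/2\le w_A^2\le3v_A/2\le9a(A). \tag{10}$$

Since $a(A)\ge\omega$, this implies (i) for $A$.

For disjoint clades $A,B$, take $U=F_AF_B$, $v=v_Av_B$ and $t=\frac12\eta\omega\sqrt{v_Av_B}$. This choice of $v$ is valid by (9), and $t\le v/2$. So the deviation is at most $t$, except with probability $2\exp(-N\eta^2\omega^2/12)$. By (10), $t\le\eta\omega w_Aw_B$, which gives (ii).

There are fewer than $4n$ clades, and $\eta,\omega\le1$. The total probability of failure is therefore at most $32n^2\exp(-N\eta^2\omega^2/12)\le32n^{-4}\le1/n$.

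*At most one tree fits.* Suppose that $M=(T,p)$ and $M'=(T',p')$ both fit, with $T\ne T'$. Take $A,B,C,E$ from Theorem 2, exchanging the models if necessary. For distinct $X,Y$ among these clades put

$$s_X=\frac{a_M(X)}{w_X},\qquad\rho_{XY}=\frac{\mathbb E_M[F_XF_Y]}{w_Xw_Y}=s_Xs_Y\,\theta(r_X,r_Y).$$

Define $s'_X$ and $\rho'_{XY}$ in the same way from $M'$. The quantities $w_X$ and $\langle F_XF_Y\rangle$ are the same for both models. With $\zeta=\gamma^3\omega/36$, conditions (i) and (ii) therefore give

$$s_X,\ s'_X\ge\sqrt\omega/3,\qquad|\rho_{XY}-\rho'_{XY}|\le2\eta\omega=f\zeta/4. \tag{11}$$

By parts (2) and (3) of Theorem 2, each of $\rho_{AB},\rho_{AC},\rho_{BC},\rho'_{AE}$ is at least $\gamma\omega/9\ge4\zeta$. So each differs from its counterpart in the other model by at most $1/32$ of its value.

We also need a lower bound on $\rho_{BE}$. The ratio $\rho_{AB}\rho_{AC}/\rho_{BC}$ equals $s_A^2\theta(r_A,o)^2$, where $o$ is the vertex at which the paths between the three roots meet. It thus lies in $[\gamma^2s_A^2,s_A^2]$. The corresponding ratio for $M'$ is at most $(s'_A)^2$. Hence

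$$(s'_A)^2\ge\frac{\rho'_{AB}\rho'_{AC}}{\rho'_{BC}}\ge\frac14\cdot\frac{\rho_{AB}\rho_{AC}}{\rho_{BC}}\ge\frac{\gamma^2s_A^2}4.$$

It follows that $\rho_{AE}\ge\frac12\rho'_{AE}\ge\frac12\gamma s'_As'_E\ge\frac14\gamma^2s_As'_E$. Since $T$ displays $AB|CE$,

$$\rho_{AC}\,\rho_{BE}=\rho_{AE}\,\rho_{BC}. \tag{12}$$

Using $\rho_{BC}/\rho_{AC}\ge\gamma s_B/s_A$, we obtain $\rho_{BE}\ge\frac14\gamma^3s_Bs'_E\ge\zeta$.

All four factors in (12) are now known to be at least $\zeta$. By (11), each differs from its primed counterpart by at most $f/4$ of its value. Thus

$$\frac{\rho'_{AC}\,\rho'_{BE}}{\rho'_{AE}\,\rho'_{BC}}\ge\left(\frac{1-f/4}{1+f/4}\right)^2\ge1-f.$$

But $T'$ displays $AE|BC$, so the left side is the product of $(1-2p'_e)^2$ over the edges $e$ that separate $A,E$ from $B,C$. There is at least one such edge. The product is therefore at most $(1-2f)^2<1-f$, a contradiction. □

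Theorems 1 and 4 together prove (3).

## 4 CONCLUSION

(1) For fixed $g>g^*$ and clade depth up to a small multiple of $\log n$, no method improves on the short quartet bound (1) by more than a constant factor in the worst case. This applies to maximum likelihood and to methods that reconstruct ancestral sequences.

(2) The original depth of [15] behaves differently. Substituting $D(T)\le2d(T)$ in (1) gives the factor $(1-2g)^{-8d}$. For fixed $g>g^*$, and in the range of (3), the largest possible saving on this factor has order $4^d$. The reason is that a clade with no leaf above level $2d$ must have at least $2^d$ leaves on that level, and their evidence can be pooled.

(3) Procedure $\Phi$ searches over all models, and we make no claim about its running time. We have not shown that the bound in Theorem 4 can be attained in polynomial time at $g=g^*$, or for the class $\mathcal M_2(n,d)$ when $g>g^*$.
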